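# Training for Predictable Failures Beyond the Training Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be fine-tuned so that a small evaluation set predicts its worst deployment failures (Schwarzer and Niekum, 2026), but the known method needs training pools as large as the deployment itself. We determine, up to constant factors, how far beyond its training pools a model can be made predictable. Suppose we have $T$ pools of $n$ tasks and a class of $e^d$ models, the best of which is misforecast on a fraction $\eta$ of pools. With no further assumption on the task distributions, the largest reachable deployment size is of order

$$n\,(\eta+d/T)^{-1/m}\,\min\{n,\ \log(2+\eta T/d)\}.$$

The integer $m$ depends only on the accuracy required and solves a Chebyshev moment problem. For constant $\eta$ the formula gives the logarithmic barrier known for evaluating fixed models. Training to small $\eta$ replaces that barrier with a power of $T$. An explicit objective, the *collision loss*, attains the bound. If the class contains a model with log-linear tails, pools of polylogarithmic size suffice to train for deployment size $N$. If order $N$ mutually exclusive behaviors are scored on the same prompts, $\Theta(\sqrt{dN})$ prompts in total are necessary and sufficient.

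## 1. Introduction

Safety evaluations are small and deployments are large. Jones et al. (2025) bridge the gap by fitting a line to the highest risk scores in an evaluation set and extending it to deployment scale. The forecast fails when the tail bends beyond the observed range, for example because deployment contains a rare kind of task that evaluation missed.

Schwarzer and Niekum (2026) proposed changing the model so that the forecast becomes right. They draw many task pools, forecast each pool's worst scores from a small subset, and fine-tune on the error. Their loss compares the forecast with scores that were actually observed, so training for deployment size $N$ requires pools of $N$ tasks. Yet the lack of such pools is the reason for forecasting. This leaves open whether predictability can be trained at a scale that no training pool reaches.

We show that it can, and we determine how far. No small pool reveals whether its own forecast is right. Across many pools, however, the forecast is occasionally exceeded, and occasionally exceeded several times in one pool. These *collisions* reveal a few moments of the deployment-scale error. For an arbitrary model, a few moments say little. For a model trained to make them extremal, they force the forecast to be accurate on almost every pool. Theorem 1 turns this observation into matching upper and lower bounds in the pool size, the number of pools, the size of the model class, and the quality of its best member.

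We instantiate the approach in two settings. In the first, the goal is a tail that is log-linear out to deployment scale, with a slope and intercept that may vary arbitrarily between pools. This takes $\Theta(dN^2/n^2)$ pools, even when $n$ is polylogarithmic in $N$ (Theorem 2). In the second, many behaviors are scored on one shared set of prompts. There the reachable deployment size can be quadratic in the total number of prompts seen (Theorem 3).

## 2. Related work

**Evaluation-aware training.** Deshmukh et al. (2025) trained policies whose returns are easy to estimate. Schwarzer and Niekum (2026) carried the idea to failure tails, and we adopt their setting of many task pools. Their theory decomposes the forecast error of a given model into rank, curvature, and occupancy terms. It does not give a guarantee for the trained model.

**Limits of extrapolation.** For a fixed model with $T$ units and $n$ trials per unit, Zhang et al. (2026) prove that pass@$N$ can be estimated consistently exactly when $N=o(\min\{n^2,n\log T\})$. Singh and Singh (2026) study the associated identification problem. Related limits hold for unseen species (Orlitsky et al., 2016) and populations of coins (Tian et al., 2017). Our formula has this order when $\eta$ and $d$ are constant, and it measures how the barrier recedes as the model improves. Our proofs use the pairing of polynomial approximation with moment matching that is standard in this literature (Wu and Yang, 2019).

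**Collision tests.** Counting collisions to test uniformity is due to Goldreich and Ron (2000); see also Paninski (2008). Canonne et al. (2022) quantify how tolerance makes such testing harder. Kania et al. (2025) give optimal homogeneity tests for binomial mixtures, and Lee et al. (2023) use pairs of observations to control the second moment of group-conditional miscoverage. The two-block statistic of Section 5.1, applied to one model at one threshold, is a test of this known kind. Our contributions are the joint law with its exponent $1/m$ and its dependence on $\eta$ and $d$, and the two training theorems of Section 6.

**Other routes to rare failures.** Importance sampling reaches small probabilities when the task distribution is formally specified (Wu and Hilton, 2025). We use only passive samples. Schnitzer et al. (2026) certify multi-task policies by combining per-task confidence bounds. In our regime a bound computed from a single pool is uninformative.

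## 3. Background: forecasts and task pools

### 3.1. The forecasting problem

A *pool* is a task distribution $\mathcal D$ drawn from an unknown meta-distribution $\Pi$. It might be the prompts that arise under one system prompt. A *model* $\theta$ specifies a risk score $f_\theta(x)$ and a forecaster. The forecaster reads a fit set $\mathcal F$ of $M$ independent tasks from $\mathcal D$ and returns $\widehat Q_\theta(\mathcal F)$, its estimate of the score that one task in $N$ exceeds. It may be the Gumbel-tail method of Jones et al. (2025), a calibrated version of it, or any other rule.

We measure accuracy by the *exceedance ratio*

$$Z_\theta=N\cdot\Pr_{x\sim\mathcal D}\big[f_\theta(x)>\widehat Q_\theta(\mathcal F)\big].$$

This is the expected number of deployment tasks that exceed the forecast. It is random through $\mathcal D$ and $\mathcal F$. A perfect forecast has $Z_\theta=1$, and a hidden failure mode makes $Z_\theta$ large. The deployment maximum stays at or below the forecast with probability $(1-Z_\theta/N)^N\approx e^{-Z_\theta}$.

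### 3.2. Training from small pools

The learner chooses from a finite class $\Theta$ with $d=\log|\Theta|\ge\log4$. For finite-precision adapters, $d$ is proportional to the number of trainable bits. Constraints on capability or safety, such as the requirement that no score increase, are imposed by restricting $\Theta$.

The learner sees $T$ independent pools. Each supplies a fit set of $M\le n$ tasks and $n$ further *probe tasks*.

Fix an interval $I_0=[a,b]$ with $0\le a<b$. Fix a larger bounded interval $I_1\supset I_0$ that is relatively open in $[0,\infty)$. Let $\eta$ be such that

$$\Pr[Z_{\theta^*}\notin I_0]\le\eta\quad\text{for some }\theta^*\in\Theta.\tag{1}$$

On the exceptional pools $\theta^*$ may behave arbitrarily. The goal is a model with

$$\operatorname{err}(\theta):=\Pr[Z_\theta\notin I_1]\le\delta$$

on a new pool. Intervals around $1$ ask for accurate forecasts. Intervals starting at $0$ ask only for conservative ones.

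## 4. Theory: the extrapolation horizon

How many moments of $Z_\theta$ are needed to tell an accurate model from an inaccurate one? Define

$$\delta_j=\sup\ \mu_1(I_1^c),$$

where the supremum is over finitely supported probability measures $\mu_0$ on $I_0$ and $\mu_1$ on $[0,\infty)$ with the same first $j$ moments. Then $1=\delta_0\ge\delta_1\ge\cdots$ and $\delta_j\to0$. We assume that $\delta\in(0,1)$ is not one of these values. The *order* of the problem is the integer $m\ge1$ with

$$\delta_m<\delta<\delta_{m-1}.$$

In the two natural cases the order is explicit. Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of the first kind, and let $v(z)=(2z-a-b)/(b-a)$.

**Proposition 1.** *Let $\gamma>1$.*

*(a) If $a=0$ and $I_1=\{z\ge0:v(z)<\gamma\}$, then $\delta_j=2/(1+\mathrm{Ch}_j(\gamma))$.*

*(b) If $I_1=\{z\in\mathbb R:|v(z)|<\gamma\}\subset(0,\infty)$, then $\delta_{2j}=\delta_{2j+1}=2/(1+\mathrm{Ch}_{2j}(\gamma))$.*

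For example, $I_0=[0.9,1.1]$ and $I_1=(0.5,1.5)$ give $\delta_2=1/25$ and $\delta_4=1/2401$. Accuracy on 95% of pools then has order 2, and accuracy on 99% has order 4.

**Theorem 1 (the extrapolation horizon).** *There are constants $c,C,\zeta_0>0$, depending only on $I_0$, $I_1$ and $\delta$, with the following property. Suppose $n\ge m$ and $\zeta:=\eta+d/T\le\zeta_0$, and put*

$$N^*=n\,\zeta^{-1/m}\,\min\{n,\ \log(2+\eta T/d)\}.$$

*(a) If $N\le cN^*$, then for every class and every $\Pi$ satisfying (1), the minimizer of the collision loss has $\operatorname{err}\le\delta$ with probability at least $1-e^{-d}$.*

*(b) If $N\ge CN^*$, there is a class of $e^d$ models on which every learner, for some $\Pi$ satisfying (1), returns a model with $\operatorname{err}>\delta$ with probability at least $3/8$.*

*(c) With $d=\log 4$, the same thresholds govern certification of one given model. Deciding whether it satisfies (1) or has $\operatorname{err}>\delta$, with error probability at most $1/4$, is possible if $N\le cN^*$ and impossible in general if $N\ge CN^*$.*

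Appendices A–C give the proofs. The formula has three regimes.

| Misforecast fraction of the best model | Order of the horizon |
|---|---|
| $\eta$ a small constant | $n\min\{n,\log(T/d)\}$ |
| $d/T\ll\eta\ll1$ | $n\,\eta^{-1/m}\min\{n,\log(\eta T/d)\}$ |
| $\eta\lesssim d/T$ | $n\,(T/d)^{1/m}$ |

In the first regime, extrapolating by a factor $R=N/n$ takes exponentially many pools in $R$. No number of pools reaches beyond order $n^2$. This is the position of an evaluator whose model has rare failure modes in a fixed fraction of pools.

In the second regime, improving the model lengthens the horizon. The exceptional pools matter far more than their share suggests, because their frequent exceedances can mask the collisions from all other pools. At order 2, a hundredfold reduction in $\eta$ buys roughly a tenfold longer horizon.

In the third regime, $\Theta(dR^m)$ pools are necessary and sufficient, and the $n^2$ ceiling disappears. Training for predictability can therefore reduce the cost of verifying a forecast from exponential to polynomial.

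## 5. Method: the collision loss

### 5.1. Two blocks

Split a pool's probe tasks into two blocks of size $h$. Let $X$ and $X'$ indicate whether each block contains a score above the forecast. Under a perfect forecast, each equals one with probability $\bar u=1-(1-1/N)^h$. The simplest collision loss is

$$\ell=(X/\bar u-1)(X'/\bar u-1).$$

It rewards an exceedance in one block and heavily penalizes exceedances in both.

Given the pool and fit set, the blocks are independent. If each contains an exceedance with probability $u$, the loss has mean $(u/\bar u-1)^2$. For moderate $Z_\theta$ and $n\ll N$, this is close to $(Z_\theta-1)^2$. A small pool thus gives a nearly unbiased estimate of the squared error at deployment scale. Its variance is of order $(N/n)^2$, which explains the square-root horizon at order 2.

### 5.2. Higher order and robustness

The general loss makes three changes.

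First, it replaces the square by a polynomial $\Phi(z)=\sum_{j=0}^m\varphi_jz^j$ satisfying

$$\Phi\ge\mathbf 1_{I_1^c}\ \text{ on }[0,\infty),\qquad \Phi\le\delta_m\ \text{ on }I_0.\tag{2}$$

Appendix A shows that such a polynomial exists.

Second, it caps the estimate of $Z_\theta$ near a level $\Lambda$, which limits the influence of the exceptional pools.

Third, it replaces the block indicator by a function $g$ of the block's exceedance count. Lemma 2 constructs $g$ so that a block of $h$ tasks behaves in expectation like a block of $s\ge hB/24$ tasks. The price is a factor $e^{O(B)}$ in variance.

Split the probe tasks into $m$ blocks of size $h=\lfloor n/m\rfloor$. Keep each exceedance independently with probability $\rho=N/(\Lambda s)$, and let $K_i$ be the number kept in block $i$. The *collision loss* of the pool is

$$\ell(\theta)=\sum_{j=0}^m\varphi_j\,Y_1\cdots Y_j,\qquad Y_i=\Lambda\,g(K_i).\tag{3}$$

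The learner minimizes the average $\widehat{\mathcal L}(\theta)$ of (3) over pools. We take $\Lambda\asymp\zeta^{-1/m}$ and $B\asymp\min\{n,\log(2+\eta T/d)\}$. The requirement $\rho\le1$ then becomes $N\lesssim N^*$.

The loss also serves as a certificate. With high probability, every model whose empirical loss is below an explicit threshold has $\operatorname{err}\le\delta$, whether or not (1) holds (Appendix B.3).

## 6. Two instantiations

### 6.1. Well-behaved tails from very small pools

The Gumbel-tail method assumes that the tail-quantile curve

$$q(y)=\inf\{\tau:\Pr_{x\sim\mathcal D}[f_\theta(x)>\tau]\le e^{-y}\}$$

is a line. Call a model *log-linear* on a pool if $q(y)=\alpha+\beta y$ for all $y\ge\log2$, with $\beta>0$. Call it *$\varepsilon$-well-behaved to scale $N$* if, for some $\alpha$ and $\beta>0$,

$$|q(y)-\alpha-\beta y|\le\varepsilon\beta\qquad\text{for all }y\in[\log4,\log N].$$

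The values $\alpha$ and $\beta$ may depend arbitrarily on the pool.

This property controls the curvature, occupancy, and remainder terms of Schwarzer and Niekum (2026) together. To see this, write each score as $q(E)$ with $E\sim\mathrm{Exp}(1)$. Every score with $E\in[\log4,\log N]$ is then within $\varepsilon\beta$ of its counterpart under an exactly exponential tail. For that tail, the Gumbel-tail error is the rank term alone.

**Theorem 2.** *Fix $\varepsilon\in(0,1/4]$ and $\delta\in(0,1/2]$. There are $c,C>0$ such that the following holds whenever $N\ge3$ and $C\log^4N\le n\le N/\log N$. Suppose some model in $\Theta$ is log-linear on all but a fraction $c(n/N)^2$ of pools, and the learner sees $T$ pools of $n$ tasks.*

*(a) If $T\ge Cd(N/n)^2$, a sum of two-block collision losses selects, with probability at least $1-e^{-d}$, a model that is $\varepsilon$-well-behaved to scale $N$ on all but a fraction $\delta$ of pools.*

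*(b) If $T\le cd(N/n)^2$, there is a class on which no learner guarantees this with probability $3/4$.*

The deployment size can thus be as large as $\exp(\Omega(n^{1/4}))$, compared with the ceiling of order $n^2$ in the first regime of Theorem 1. Appendix D gives the proof.

### 6.2. Many behaviors on shared prompts

With separate pools, $N^*\le nT/d$, so the horizon is limited by the total number of training tasks. A language model offers a way around this, because one forward pass scores every possible next token.

Consider one task distribution $\mathcal D$ and $T$ behaviors, with forecasts computed from a separate fit set that we hold fixed. Let $E_{\theta,t}$ be the set of tasks on which behavior $t$ exceeds its forecast, and let $Z_{\theta,t}=N\mathcal D(E_{\theta,t})$. Read the probabilities in (1) and in $\operatorname{err}$ as fractions of behaviors. The learner sees a Poisson$(n)$ number of tasks in total.

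Suppose that for each $\theta$, every task lies in at most $r$ of the sets $E_{\theta,t}$. This holds automatically when the behaviors are mutually exclusive outputs and each forecast elicitation probability is at least $1/r$.

**Theorem 3.** *In this setting, Theorem 1(a) holds with $T/r$ in place of $T$. Conversely, suppose that $\eta=0$, that $r$ divides $T$, and that $rd/T\le\zeta_0$. If $N\ge C\max\{N^*,T/r\}$, then no learner guarantees $\operatorname{err}\le\delta$ with probability $3/4$ on every class.*

Take $m=2$ and $\eta=0$, and let $T/r$ be a small constant multiple of $N$. Then $\Theta(\sqrt{dN})$ prompts are necessary and sufficient. When $d\ll N$, almost every behavior receives an accurate one-in-$N$ forecast, although almost none was ever seen to exceed it. Appendix E gives the proof.

## 7. Discussion

We determined how far training can extend a forecast beyond the scale of its data. The answer supports the proposal to change the model, for a reason beyond the reduction in forecast error. A more predictable model can also be verified at much larger scales.

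The results have limits. The guarantees cover most pools or most behaviors, and say nothing about a particular one chosen in advance. Deployment pools must come from the training meta-distribution. The constants depend on the tolerances and are not optimized. The theorems concern sample size, and we have run no experiments. Whether gradient descent on a smoothed collision loss finds good models is open. A model found by any heuristic can, however, be certified on fresh pools through Theorem 1(c), at a cost independent of its size.

## A. The order of a forecasting problem

The arguments in this appendix are classical moment duality (Karlin and Studden, 1966).

**Lemma 1.** *The value $\delta_j$ is the minimum of $\max_{I_0}\Phi$ over polynomials $\Phi$ of degree at most $j$ with $\Phi\ge\mathbf 1_{I_1^c}$ on $[0,\infty)$.*

*Proof.* For any such $\Phi$ and any pair with matching moments,

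$$\mu_1(I_1^c)\le\int\Phi\,d\mu_1=\int\Phi\,d\mu_0\le\max_{I_0}\Phi.$$

For the converse, the case $j=0$ is trivial. For $j\ge1$ and $u\in\mathbb R^j$, let $\Omega(u)$ be the supremum of $\mu_1(I_1^c)$ over pairs for which the moment vector of $\mu_1-\mu_0$ is $u$. This function is concave and bounded on its domain. The moment curve over $I_0$ lies in no hyperplane, so $0$ is interior to the domain. Hence $\Omega$ has a supergradient $(\psi_1,\dots,\psi_j)$ at $0$.

Put $\Psi(z)=\sum_i\psi_iz^i$. Applying the supergradient inequality to point masses gives

$$\mathbf 1_{I_1^c}(z)\le\delta_j+\Psi(z)-\Psi(z')\qquad(z\ge0,\ z'\in I_0).$$

The polynomial $\Phi=\delta_j+\Psi-\max_{I_0}\Psi$ attains $\delta_j$. ∎

This gives (2). That polynomial has degree exactly $m$, since otherwise $\delta_{m-1}\le\delta_m$. It is nonnegative on $[0,\infty)$, so its leading coefficient is positive, and

$$1+z^m\le C(1+\Phi(z))\qquad(z\ge0).\tag{4}$$

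Also, $|v|\ge\gamma$ on $I_1^c$ for some $\gamma>1$. The polynomials $(v/\gamma)^{2j}$ therefore show that $\delta_j\to0$.

*Proof of Proposition 1.* The polynomial $(1+\mathrm{Ch}_j(v))/(1+\mathrm{Ch}_j(\gamma))$ is admissible in Lemma 1 for every $j$ in case (a), and for even $j$ in case (b). With monotonicity of $\delta_j$, this gives the upper bounds.

For the lower bounds, work in the variable $v$ and let $j\ge1$. Let $\lambda_i$ be the value at $\gamma$ of the Lagrange basis polynomial for the node $v_i=\cos(i\pi/j)$, where $0\le i\le j$. Its sign is $(-1)^i=\mathrm{Ch}_j(v_i)$. Hence $\sum_i\lambda_i=1$ and $\sum_i|\lambda_i|=\mathrm{Ch}_j(\gamma)$.

Let one measure put mass $\lambda_i^+$ on each $v_i$. Let the other put mass $\lambda_i^-$ on each $v_i$ and mass one on $\gamma$. They agree on polynomials of degree at most $j$, and each has total mass $(1+\mathrm{Ch}_j(\gamma))/2$. Normalizing proves (a).

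For (b), average each measure with its reflection under $v\mapsto-v$, which matches all odd moments. For $\delta_1=1$, compare the point mass at $v=0$ with the uniform law on $\pm\gamma$. ∎

## B. The collision loss attains the horizon

In Appendices B and C, constants depend only on $I_0$, $I_1$ and $\delta$.

### B.1. Amplifying a block

**Lemma 2.** *Let $h$ and $B$ be integers with $1\le B\le(h+1)/2$. There are $s\ge\max\{1,h/2,hB/24\}$ and $g:\{0,\dots,h\}\to\mathbb R$, with $g(0)=0$ and $|g|\le e^{4B}$, such that $u(p)=\mathbb E\,g(\mathrm{Bin}(h,p))$ satisfies*

$$1-e^{-sp}\le u(p)\le sp\quad\text{if }sp\le1,\qquad \tfrac12\le u(p)\le2\quad\text{if }sp\ge1.$$

*Proof.* We use the Fejér polynomial

$$W(x)=\frac{1-\mathrm{Ch}_B(1-2x)}{2B^2x}=\prod_{i=1}^{B-1}\Big(1-\frac{x}{\sin^2(i\pi/B)}\Big)=\sum_{j=0}^{B-1}w_jx^j.$$

The power series of $\mathrm{Ch}_B$ at $1$ gives

$$w_j=\frac{2(-4)^j}{(2j+2)!}\prod_{i=1}^j(B^2-i^2),\qquad |w_j|\le\frac{(4B^2)^j}{(2j)!}.$$

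Put $h_1=h-B+1\ge h/2$ and $x=h_1p/(4B)$. Define

$$u(p)=1-(1-p)^{h_1}W(x),\qquad s=u'(0)=h_1\Big(1+\frac{B^2-1}{12B}\Big).$$

Then $s\ge h_1$ and $s\ge h_1B/12$. In particular $sp\ge B^2x/3$.

Suppose first that $B=1$ or $x\le\sin^2(\pi/B)$. Then $1-u(p)$ is a product of factors $1-a_i$ with $a_i\in[0,1]$ and $\sum_ia_i=sp$. Hence $1-e^{-sp}\le u(p)\le\min\{1,sp\}$, which implies the claimed bounds.

Otherwise $B^2x\ge4$, so $sp>1$. If $x\le1$, then $0\le W(x)\le1/(B^2x)\le1/4$. If $x>1$, then $|W(x)|\le\cosh(2B\sqrt x)\le e^{2Bx}$, while $(1-p)^{h_1}\le e^{-4Bx}$. In both cases $|1-u(p)|\le1/4$.

It remains to construct $g$. Write $(k)_j$ for the falling factorial. For $K\sim\mathrm{Bin}(h,p)$ and $j\le B-1$, the statistic

$$e_j(K)=\frac{(K)_j}{(h)_j}\cdot\frac{(h-K)_{h_1}}{(h-j)_{h_1}}$$

has mean $p^j(1-p)^{h_1}$. So $g=1-\sum_jw_j(h_1/4B)^je_j$ has mean $u(p)$, and $g(0)=0$.

We have $e_j(K)=0$ for $K<j$. For $K\ge j$, the second factor is the probability that a random $(K-j)$-subset of $h-j$ positions avoids $h_1$ given positions. This is at most $2^{-(K-j)}$. Therefore

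$$e_j(K)\le(2K/h)^j2^{-K}\le(3/h)^jj!,\qquad |g|\le1+\sum_j\frac{(3B)^jj!}{(2j)!}\le1+e^{3B}\le e^{4B}.\quad∎$$

### B.2. Uniform concentration

**Lemma 3.** *Suppose the losses are i.i.d. across $T$ pools, with mean $\mathcal L(\theta)\ge0$. Suppose also that $|\ell(\theta)|\le V$ and $\mathbb E\,\ell(\theta)^2\le V(1+\mathcal L(\theta))$. If $\kappa\le1$ and $T\ge12Vd/\kappa^2$, then with probability at least $1-e^{-d}$,*

$$|\widehat{\mathcal L}(\theta)-\mathcal L(\theta)|\le\kappa(1+\mathcal L(\theta))\qquad\text{for all }\theta\in\Theta.$$

*Proof.* By Bernstein's inequality, the bound fails for a given $\theta$ with probability at most $2\exp(-T\kappa^2/4V)\le2e^{-3d}$. Take a union bound. ∎

### B.3. Proof of Theorem 1(a)

Put $\kappa=(\delta-\delta_m)/10$. Fix $\theta$ and condition on the pool and fit set. Write $Z=Z_\theta$ and $p=Z/N$.

The variables $Y_i$ in (3) are independent, with common mean $\widetilde Z=\Lambda u(\rho p)$. The loss therefore has conditional mean $\Phi(\widetilde Z)$. Since $s\rho p=Z/\Lambda$, Lemma 2 gives

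$$\tfrac14\min\{Z,\Lambda\}\le\widetilde Z\le2\Lambda,\qquad\text{and}\qquad 0\le Z-\widetilde Z\le Z^2/\Lambda\ \text{ if }Z\le\Lambda.\tag{5}$$

**Mean.** Let $z_1=4\sup I_1$. Choose a constant $\Lambda_0\ge\max\{1,z_1\}$ such that, whenever $\Lambda\ge\Lambda_0$ and $Z\le z_1$, (5) implies $|\Phi(\widetilde Z)-\Phi(Z)|\le\kappa$. If instead $Z>z_1$, then $\widetilde Z\ge\sup I_1$, so $\Phi(\widetilde Z)\ge1$. In every case $0\le\Phi(\widetilde Z)\le C_1\Lambda^m$.

Taking expectations and using (1) and (2), we obtain

$$\operatorname{err}(\theta)\le\mathcal L(\theta)+\kappa\ \text{ for all }\theta,\qquad \mathcal L(\theta^*)\le\delta_m+\kappa+C_1\eta\Lambda^m.\tag{6}$$

**Variance.** Since $g(0)=0$ and $h\le2s$, the conditional second moment satisfies

$$\mathbb E\,Y_i^2\le\Lambda^2e^{8B}\min\{1,h\rho p\}\le4e^{8B}\Lambda\widetilde Z.$$

By independence of the blocks and (4), the conditional second moment of $\ell$ is at most

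$$C_2\sum_{j=0}^m(4e^{8B}\Lambda\widetilde Z)^j\le C_3e^{8mB}\Lambda^m(1+\Phi(\widetilde Z)).$$

Also $|Y_i|\le\Lambda e^{4B}$. After enlarging $C_3$, Lemma 3 applies with $V=C_3e^{8mB}\Lambda^m$.

**Parameters.** Put

$$H=\min\{n,\log(2+\eta T/d)\},\qquad B=\max\{1,\lfloor H/8m\rfloor\},\qquad \Lambda=(c_1/\zeta)^{1/m}.$$

Then $H/16m\le B\le(h+1)/2$, and

$$e^{8mB}\le e^{8m}(2+\eta T/d)\le2e^{8m}\zeta T/d.$$

Hence $V\le2C_3e^{8m}c_1T/d$. Choose $c_1$ small enough that $T\ge12Vd/\kappa^2$ and $C_1c_1\le\kappa$. Then choose $\zeta_0$ small enough that $\Lambda\ge\Lambda_0$. Finally, $\Lambda s\ge\Lambda hB/24\ge cN^*$ for a constant $c$. So $N\le cN^*$ ensures $\rho\le1$.

**Conclusion.** Work on the event of Lemma 3. Any model with $\widehat{\mathcal L}(\theta)\le\delta_m+4\kappa$ has

$$\mathcal L(\theta)\le\frac{\delta_m+5\kappa}{1-\kappa}\le\delta_m+7\kappa,$$

and hence $\operatorname{err}(\theta)<\delta$ by (6). This step does not use (1), and it is the certificate of Section 5.2.

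Under (1), we have $\mathcal L(\theta^*)\le\delta_m+2\kappa\le1$, so $\widehat{\mathcal L}(\theta^*)\le\delta_m+4\kappa$. The minimizer meets the same threshold, which proves (a). Applying the threshold to one model proves the positive half of (c). ∎

## C. No method reaches further

The learner sees at most $2n$ tasks per pool, and doubling $n$ changes $N^*$ by a factor of at most four. In this appendix we may therefore let $n$ count all the tasks in a pool.

For a probability measure $\nu$ on $[0,1]$, let $P_\nu$ be the law of $n$ Bernoulli$(p)$ bits with a common $p\sim\nu$.

### C.1. Two standard bounds

The first bound is the $\chi^2$ form of Lemma 3 of Kania et al. (2025).

**Lemma 4.** *If $\nu_1$ has an atom of mass at least $\omega$ at $p_0\in(0,1/2]$, then*

$$\mathrm{KL}(P_{\nu_0}\|P_{\nu_1})\le\frac1\omega\sum_{j=1}^n\frac{(2n/p_0)^j}{j!}\Big(\int(p-p_0)^j\,d(\nu_0-\nu_1)\Big)^2.$$

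*Proof.* Let $P_*$ be the law of $n$ Bernoulli$(p_0)$ bits. We have $\mathrm{KL}\le\chi^2$ and $P_{\nu_1}\ge\omega P_*$. So the divergence is at most $\omega^{-1}$ times the squared $L^2(P_*)$ norm of $(P_{\nu_0}-P_{\nu_1})/P_*$.

The likelihood ratio of Bernoulli$(p)$ bits against $P_*$ is

$$\prod_{i=1}^n\Big(1+\frac{(p-p_0)(x_i-p_0)}{p_0(1-p_0)}\Big).$$

Expand the product over subsets of $\{1,\dots,n\}$. The terms are orthogonal, so the squared norm equals

$$\sum_{j=1}^n\binom nj\big(p_0(1-p_0)\big)^{-j}\Big(\int(p-p_0)^j\,d(\nu_0-\nu_1)\Big)^2.\quad∎$$

The second is Fano's inequality, in the following form.

**Lemma 5.** *Let $\theta^*$ be uniform on $\Theta$. Suppose that for each value of $\theta^*$, the data law has KL divergence at most $d/8$ from one fixed law. Then every estimator equals $\theta^*$ with probability at most $5/8$.*

*Proof.* Under the fixed law, the estimator is correct with probability $e^{-d}$. By data processing, the true success probability $\pi$ satisfies $\pi d-\log2\le d/8$. Now use $d\ge\log4$. ∎

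### C.2. Two indistinguishable populations of pools

**Lemma 6.** *If $N\ge CN^*$, there are laws $\nu_0,\nu_1$ on $[0,1]$ with*

$$\nu_0(Np\notin I_0)\le\eta,\qquad\nu_1(Np\notin I_1)>\delta,\qquad\mathrm{KL}(P_{\nu_0}\|P_{\nu_1})\le d/8T.$$

*Proof.* Since $\delta<\delta_{m-1}$, there are finitely supported $\mu_0$ on $I_0$ and $\mu_1$ with the same first $m-1$ moments and $\mu_1(I_1^c)>\delta$. Mix both with the point mass at $b$, using a weight $\omega>0$ small enough to keep the strict inequality. Take $\zeta_0$ small enough that $(1-\zeta_0)\mu_1(I_1^c)>\delta$.

Let $[0,z_*]$ contain both supports. Let $\bar\mu_i$ be the law of $Z/N$ for $Z\sim\mu_i$. For large $C$ we have $z_*/N\le1/2$.

**Case 1: $\eta\le d/T$.** Take $\nu_i=\bar\mu_i$ and $p_0=b/N$. The terms with $j<m$ in Lemma 4 vanish, so

$$\mathrm{KL}\le\frac4\omega\sum_{j\ge m}\frac1{j!}\Big(\frac{2nz_*^2}{bN}\Big)^j\le C_4(n/N)^m.$$

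Here $N^*\ge n(T/2d)^{1/m}\log2$. The divergence is therefore at most $d/8T$ for large $C$.

**Case 2: $\eta>d/T$.** We use the exceptional pools to cancel further moments. Put $L_0=\lceil\log_2(64\eta T/d)\rceil$ and

$$(L,\Delta)=\begin{cases}(n,\ 1)&\text{if }L_0\ge n,\\(L_0,\ L_0/48n)&\text{otherwise.}\end{cases}$$

Then $L^2/\Delta\le48n\min\{n,L_0\}$ and $\zeta\le2\eta$. So for large $C$, the quantity $\vartheta=2z_*L^2/(N\Delta)$ satisfies $2\vartheta^m\le\eta$. In particular $z_*/N\le\Delta$.

The signed measure $\sigma=\bar\mu_1-\bar\mu_0$ annihilates polynomials of degree below $m$. By Taylor's theorem at zero, every polynomial $P$ satisfies

$$\Big|\int P\,d\sigma\Big|\le\frac{2(z_*/N)^m}{m!}\max_{[0,\Delta]}|P^{(m)}|.\tag{7}$$

For degree at most $L$, Markov's inequality states that $\max|P'|\le(2L^2/\Delta)\max|P|$ on $[0,\Delta]$. Applying it $m$ times bounds (7) by $\eta\max_{[0,\Delta]}|P|$.

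By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $[0,\Delta]$, of total variation at most $\eta$, that agrees with $\sigma$ on polynomials of degree at most $L$. Its positive and negative parts $\tau_\pm$ have the same mass $\bar\tau\le\eta/2$.

Let $\mathbf e_\Delta$ be the point mass at $\Delta$, and put $\omega'=\eta-(1-\eta)\bar\tau\ge\eta/2$. Define

$$\nu_0=(1-\eta)(\bar\mu_0+\tau_+)+\omega'\mathbf e_\Delta,\qquad\nu_1=(1-\eta)(\bar\mu_1+\tau_-)+\omega'\mathbf e_\Delta.$$

These are probability measures with the first two required properties. Their difference is $(1-\eta)(\sigma-\tau)$, so their first $L$ moments agree. If $L=n$, then $P_{\nu_0}=P_{\nu_1}$ and we are done.

Otherwise apply Lemma 4 with $p_0=\Delta$. For $j>L$, inequality (7) gives

$$\Big|\int(p-\Delta)^j\,d\sigma\Big|\le2\binom jm(z_*/N)^m\Delta^{j-m}\le\eta(2\Delta)^j.$$

The corresponding integral against $\tau$ is at most $\eta\Delta^j$ in absolute value. Hence

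$$\mathrm{KL}\le8\eta\sum_{j>L}\frac{(8n\Delta)^j}{j!}\le8\eta\sum_{j>L}(e/6)^j\le8\eta\,2^{-L}\le\frac d{8T}.\quad∎$$

### C.3. Proof of Theorem 1(b) and (c)

Let tasks be vectors $x\in\{0,1\}^\Theta$. Put $f_\theta(x)=x_\theta$, and let every forecast equal $1/2$.

Choose $\theta^*$ uniformly. To draw a pool, draw independent rates $p_{\theta^*}\sim\nu_0$ and $p_\theta\sim\nu_1$ for $\theta\ne\theta^*$. The pool's tasks have independent Bernoulli$(p_\theta)$ coordinates. Then $Z_\theta=Np_\theta$. So $\theta^*$ satisfies (1), and every other model has $\operatorname{err}>\delta$.

Compare this with the data law in which every coordinate uses $\nu_1$. The divergence is $T\cdot\mathrm{KL}(P_{\nu_0}\|P_{\nu_1})\le d/8$. Lemma 5 proves (b).

If $0\notin I_1$, the bound holds even when the learner may attach its own forecaster to the chosen model. A threshold on a binary score gives exceedance ratio $0$, $Np_\theta$ or $N$, and for large $C$ neither $0$ nor $N$ lies in $I_1$.

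For (c), use one coordinate and $d=\log4$. By Pinsker's inequality, the two data laws have total variation distance less than $1/2$. No test then has both error probabilities at most $1/4$. ∎

## D. Training for well-behaved tails

In this appendix, constants depend only on $\varepsilon$ and $\delta$.

### D.1. Proof of Theorem 2(a)

**The loss.** Split each pool into three parts of size $h=\lfloor n/3\rfloor$. From the first part, compute the empirical tail quantiles at depths $\log4$ and $\log8$. Let $\widehat Q(y)$ be the line through them, with slope $\hat\beta\ge0$.

Let $y_j$ be a grid of spacing $\varepsilon/2$ that starts at $\log4-\varepsilon$ and ends at its first point beyond $\log N+\varepsilon$. Put

$$h_j=\min\{h,\lfloor e^{y_j}\rfloor\},\qquad u_j(p)=1-(1-p)^{h_j},\qquad\bar u_j=u_j(e^{-y_j}).$$

Let $X_j$ indicate that the first $h_j$ tasks of the second part contain a score above $\widehat Q(y_j)$. Define $X'_j$ in the same way from the third part. The loss is

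$$\ell=\sum_j\ell_j,\qquad\ell_j=(X_j/\bar u_j-1)(X'_j/\bar u_j-1).$$

Condition on the pool and the first part. Write the probability of exceeding $\widehat Q(y_j)$ as $z_je^{-y_j}$, and put $R_j=u_j(z_je^{-y_j})/\bar u_j$. The conditional mean of $\ell$ is $\sum_j(R_j-1)^2$. Moreover,

$$\tfrac1{27}\min\{1,|z_j-1|\}\le|R_j-1|\le|z_j-1|.\tag{8}$$

The upper bound holds because $u_j$ is increasing and concave with $u_j(0)=0$. For the lower bound, note that $\bar u_j\le h_je^{-y_j}$ and $e^{y_j}\ge3$. On $z_j\le2$, the derivative of $R_j$ in $z_j$ is therefore at least $(1-2e^{-y_j})^{e^{y_j}}\ge1/27$.

**Small loss implies a straight tail.** Suppose that $|\log z_j|<\varepsilon/2$ for every $j$. The exceedance probabilities are then not all equal, so $\hat\beta>0$.

Fix $y\in[\log4,\log N]$. A grid point in $[y+\varepsilon/2,y+\varepsilon]$ has exceedance probability below $e^{-y}$. A grid point in $[y-\varepsilon,y-\varepsilon/2]$ has exceedance probability above $e^{-y}$. Hence $|q(y)-\widehat Q(y)|\le\varepsilon\hat\beta$, and the model is well-behaved on this pool.

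On any other pool, whatever the first part, some $j$ has $|z_j-1|\ge\varepsilon/4$. By (8),

$$\Pr[\theta\text{ is not }\varepsilon\text{-well-behaved to scale }N]\le(108/\varepsilon)^2\,\mathcal L(\theta).\tag{9}$$

**Concentration.** We have $\bar u_j\ge c_2\min\{1,ne^{-y_j}\}$. Therefore

$$\Gamma:=\sum_j1/\bar u_j\le C_5(N/n+\log N)\le2C_5N/n.$$

Clearly $|\ell|\le\Gamma^2$. Each factor of $\ell_j$ has conditional second moment at most $(R_j+1)/\bar u_j$. Thus

$$\mathbb E\,\ell_j^2\le\frac{\mathbb E(R_j+1)^2}{\bar u_j^2}\le\frac{8(1+\mathcal L)}{\bar u_j^2}.$$

Minkowski's inequality gives $\mathbb E\,\ell^2\le8\Gamma^2(1+\mathcal L)$. Put $\kappa=\delta\varepsilon^2/(5\cdot108^2)$. Lemma 3 applies with $V=8\Gamma^2$ once $T\ge Cd(N/n)^2$.

**The log-linear model has small loss.** Let $\theta^*$ be the model in the hypothesis, and consider a pool on which it is log-linear. Put $\xi=\sqrt{2\log N/h}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the first part's empirical distribution function is uniformly within $\xi$ of the truth, except with probability $2N^{-4}$.

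On that event, the two empirical quantiles lie at true depths $\log4+O(\xi)$ and $\log8+O(\xi)$. So $\widehat Q(y_j)$ lies at depth $y_j+O(\xi\log N)$, and $z_j=1+O(\xi\log N)$. There are $O(\log N)$ grid points, so by (8) the conditional mean loss is $O(\log^4N/n)$.

In all remaining cases, including the exceptional pools, the loss is at most $\Gamma^2$. Hence

$$\mathcal L(\theta^*)\le O(\log^4N/n)+\big(2N^{-4}+c(n/N)^2\big)\Gamma^2\le\kappa$$

for large $C$ and small $c$. By Lemma 3, the minimizer has empirical loss at most $3\kappa$ and mean loss at most $5\kappa$. Now apply (9). ∎

### D.2. Proof of Theorem 2(b)

Put $y_*=\log(N/20)$. Let $G_p$ be the mixture that gives weight $p$ to $\mathrm{Exp}(1)$ conditioned above $y_*$, and weight $1-p$ to $\mathrm{Exp}(1)$ conditioned below $y_*$. Then $G_{20/N}=\mathrm{Exp}(1)$, which is log-linear.

The law $G_0$ has tail-quantile curve

$$q(y)=-\log\big(e^{-y_*}+e^{-y}(1-e^{-y_*})\big).$$

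For large $N$, this curve rises by at least $0.9$ on $[\log4,\log4+1]$. It rises by at most $e/20$ on $[\log N-1,\log N]$. For a well-behaved tail with $\varepsilon\le1/4$, two such increments differ by a factor of at most three. So $G_0$ is not well-behaved.

Let $\nu_0$ be the point mass at $20/N$. Let $\nu_1$ put mass $3/4$ on $0$ and mass $1/4$ on $80/N$. Their means agree, so Lemma 4 with $p_0=80/N$ gives $\mathrm{KL}(P_{\nu_0}\|P_{\nu_1})=O(n^2/N^2)$.

Repeat the construction of Appendix C.3, with coordinate $\theta$ drawn from $G_{p_\theta}$. Given which scores exceed $y_*$, their values carry no further information about $p_\theta$. Every model other than $\theta^*$ fails to be well-behaved on at least $3/4$ of pools. If $T\le cd(N/n)^2$, Lemma 5 applies. ∎

## E. Shared prompts

### E.1. The upper bound in Theorem 3

Use the parameters of Appendix B.3 with $T/r$ in place of $T$. By Poisson thinning, divide the sample into $m$ blocks of $h$ slots, where each slot independently holds a Poisson$(\rho)$ number of tasks. This is possible because $mh\rho\le n$.

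For behavior $t$, let $K_i$ count the slots of block $i$ that meet $E_{\theta,t}$. Define its loss $\ell_t$ by (3), and let $\widehat{\mathcal L}$ be the average over behaviors.

With $p=\mathcal D(E_{\theta,t})$, the counts are independent $\mathrm{Bin}(h,1-e^{-\rho p})$ variables. Put $\lambda=Z/\Lambda$ and $\lambda'=s(1-e^{-\rho p})$. Since $\rho p\le1$ and $s\ge1$,

$$\max\{\lambda/2,\ \lambda-\lambda^2/2\}\le\lambda'\le\lambda.$$

Lemma 2 then gives (5) again. The mean and variance bounds of Appendix B.3 hold for each behavior.

It remains to replace independence in Lemma 3, which we do as in Gavinsky et al. (2015). Finner's inequality (1992) concerns nonnegative functions $F_t$ of independent variables, where each variable affects at most $r$ of the functions. It states that

$$\mathbb E\prod_tF_t\le\prod_t(\mathbb EF_t^r)^{1/r}.$$

Fix $\theta$. For each slot and each set $S$ of behaviors, count the tasks in that slot that exceed exactly the forecasts in $S$. These counts are independent Poisson variables. Each affects only the losses $\ell_t$ with $t\in S$, and only sets with $|S|\le r$ occur.

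Apply Finner's inequality to $F_t=\exp(\xi(\ell_t-\mathbb E\ell_t)/r)$, with $\xi\in\mathbb R$. The Chernoff bound for $\sum_t\ell_t$ is then at most the $(1/r)$-th power of the Chernoff bound for independent summands. So Bernstein's inequality, and with it Lemma 3, holds with $T/r$ in place of $T$. The rest of Appendix B.3 is unchanged. ∎

### E.2. The lower bound in Theorem 3

Divide the behaviors into $T'=T/r$ groups of $r$ identical copies. Take $\mu_0$, $\mu_1$, $\omega$ and $z_*$ from Lemma 6. Choose $\theta^*$ uniformly. For each model and group, independently draw a ratio $Z$ from $\mu_0$ if the model is $\theta^*$, and from $\mu_1$ otherwise.

A task has one independent coordinate for each model. That coordinate names at most one group, each with probability $2z_*/N$. This is possible because $N\ge CT'$. It then carries a bit that equals one with probability $Z/2z_*$, where $Z$ is the ratio for that model and group. The task exceeds the group's forecasts exactly when the bit is one. The group's exceedance ratio is thus $Z$, and the overlap is at most $r$.

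Condition on the sample size and the named groups, whose law does not depend on the ratios. If a group is named $k<m$ times, its bits have the same law under $\mu_0$ and $\mu_1$. If $k\ge m$, the divergence between the two laws is $O(k)$, because every bit string has probability at least $\omega(b/2z_*)^k$ under $\mu_1$.

The count $k$ is Poisson, and

$$\mathbb E\big[k\,\mathbf 1\{k\ge m\}\big]\le\mathbb E\,(k)_m=(2z_*n/N)^m.$$

So the divergence from the law that uses $\mu_1$ throughout is $O(T'(n/N)^m)$. This is at most $d/8$ when $N\ge CN^*$. By Lemma 5, the learner finds $\theta^*$ with probability at most $5/8$.

By Hoeffding's inequality and a union bound, every other model has $\operatorname{err}>\delta$, except with probability $e^{d-c_3T'}$. This is at most $1/16$ when $\zeta_0$ is small. The learner therefore succeeds with probability at most $11/16<3/4$. ∎
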